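\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ICM}{\mathrm{ICM}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\imb}{\mathrm{imb}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{An ICM-based $\chi^2$ Specification Test for Arbitrary Adapted Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
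\maketitle

\begin{abstract}
Jiang and Tsyawo (2022) obtain a consistent $\chi^2$ specification test from an Integrated Conditional Moment (ICM) metric. Their theorem requires $iid$ data and an asymptotically linear estimator, and its detection rate is $n^{-1/4}$ in directions orthogonal to one chosen by the user. This paper constructs an ICM statistic that is asymptotically $\chi^2_1$ under martingale difference errors, with no stationarity, mixing or law of large numbers for the covariates or the conditional variances. The estimator needs only a rate of convergence. With $iid$ data, the test can be tuned to detect every direction at rate $n^{-1/2}$, or to keep the Pitman power of the earlier test while coming arbitrarily close to that rate. In general designs, the rate $n^{-1/2}$ is attained up to an arbitrarily slowly diverging factor, and we prove that no test with the same pivotality can dispense with this factor. For Gaussian regressions with changing designs, we derive the local power envelope of all such tests and show that it is attained.

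\medskip
\noindent\textit{Keywords:} specification test, pivotal, omnibus, non-stationarity, adaptive design, power envelope

\medskip
\noindent\textit{JEL classification: C12, C22, C52}
\end{abstract}

\section{Introduction}

Conclusions drawn from a conditional moment model are only as reliable as the model. A check of the model should therefore remain valid under the scheme that actually produced the data. That scheme is often far from random sampling: regressors trend, volatility responds persistently to past shocks, and experimenters assign treatments in the light of earlier outcomes.

Conditional moment (CM) tests (Newey, 1985) have $\chi^2$ limits but examine finitely many directions. Smoothing tests (H\"ardle and Mammen, 1993; Zheng, 1996) are consistent, but work at non-parametric rates. ICM tests (Bierens, 1982; Bierens and Ploberger, 1997; Stute, 1997) are consistent and have power at rate $n^{-1/2}$, but their null limits depend on the distribution of the data.

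Jiang and Tsyawo (2022), hereafter JT, combine an ICM metric with an \emph{assistant} function chosen by the user. Their main result, Theorem 3.2 of the revised version, assumes $iid$ data of fixed dimension, more than four moments, and an asymptotically linear estimator. It has four parts: (i) a $\chi^2_1$ null limit; (ii) a non-central limit under $n^{-1/2}$ alternatives, driven by a single direction; (iii) non-trivial power at rate $n^{-1/4}$ in orthogonal directions; and (iv) consistency, subject to a condition on the null space of a covariance matrix. JT name dependent data, clusters, growing dimension and estimators with intractable limits as topics for further work.

Two difficulties arise once sample averages are no longer assumed to converge to constants. The variance of a sample moment may stay random in the limit and be correlated with the moment itself. Studentization then fails, and so can the wild bootstrap (Boswijk et al., 2021). In addition, the effect of estimation cannot be removed in the usual way. An influence function may not exist, and a full-sample projection makes today's instrument depend on tomorrow's design.

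This paper resolves both difficulties. We accumulate the ICM process one observation at a time and apply a small rotation after each step. The rotations absorb any small error in the parameter, along every sample path, and they preserve the martingale structure. The increments of the resulting statistic are then weighted so that their variance stays within a fixed budget.

The main result, Theorem \ref{thm:main}, improves on that of JT in three respects. First, the $\chi^2_1$ limit holds for arbitrary adapted covariates and heteroskedasticity, subject to second-moment bounds. The dimension and the kernel may change with $n$, and in smooth models any $o_p(n^{-1/4})$ estimator can be used. For linear regression, only a growth bound on the regressors is needed (Theorem \ref{thm:linear}). Second, under $iid$ sampling the Pitman power of JT can be retained while the rate $n^{-1/4}$ is brought arbitrarily close to $n^{-1/2}$. Another tuning gives $n^{-1/2}$ exactly. Third, consistency requires no null-space condition and extends to general designs at a nearly parametric rate, which Theorem \ref{thm:envelope} shows to be the best possible. In exchange, the statistic has two tuning parameters, depends on the order of the observations, and uses one auxiliary normal draw.

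Several earlier lines of work are close to ours. Pivotal kernel statistics have been obtained by sample splitting (Kim and Ramdas, 2024; Li and Song, 2025) and by martingale weighting (Chatterjee and Ramdas, 2025). Delgado and Raiola (2026) obtain $\chi^2$ limits from data-dependent cells, and Escanciano (2024, 2026) removes estimation effects by orthogonalization. These methods are developed for random or stationary samples. In that setting, a pivotal limit together with $n^{-1/2}$ power is not new. For time series, de Jong (1996) and Koul and Stute (1999) rely on laws of large numbers, while Gao et al.\ (2009) and Wang and Phillips (2012) treat particular integrated regressors by smoothing. We know of no omnibus test with estimated parameters that is pivotal over arbitrary adapted designs.

Some ingredients are borrowed. Control of the quadratic variation by stopping or predictable weighting is due to Lai and Siegmund (1983) and Hadad et al.\ (2021). Filling up unused variance with independent noise is a classical proof device (e.g., Bolthausen, 1982). Predictable corrections for inference on coefficients appear in Phillips and Magdalinos (2009) and Deshpande et al.\ (2018). Our rotation is a norm-preserving form of the primal--dual update for online learning with long-term constraints (Mahdavi et al., 2012), and weighting by a running maximum follows Az\'ema and Yor (1979). The proof of the envelope uses conditional rejection probabilities, as in M\"uller and Sch\"afer (2001).

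Section \ref{sec:frame} introduces the rotated process. Section \ref{sec:theory} gives the test and its properties, and Section \ref{sec:concl} concludes. Except for that of Lemma \ref{lem:key}, the proofs are in the supplementary material.

\paragraph{Notation:} Sums and maxima without limits run over $t=1,\dots,n$. For an operator $A$, $A^*$ is its adjoint and $\|A\|$ its operator norm. We write $\E_{t-1}$ for expectation given $\F_{t-1}$, $x_+=\max(x,0)$, and $0/0=0$. The standard normal distribution function is $\Phi$, with quantiles $z_u$. Every object may depend on $n$. Limits are therefore uniform over any class in which the assumptions hold along each sequence.

\section{The Framework}\label{sec:frame}

This section states the hypothesis and gives three pathwise properties of the rotated ICM process.

\subsection{ICM Metrics}

Let $(X_t,Z_t)_{t\le n}$ be adapted to a filtration $(\F_t)_{0\le t\le n}$. For a known residual function $U(x;\theta)$, $\theta\in\R^k$, the null hypothesis is
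\[
\mathbb H_o:\quad \E[U(X_t;\theta_o)\mid Z_t,\F_{t-1}]=0\quad a.s.\text{ for all }t,
\]
with $\theta_o$ non-random. For $iid$ data this is the conditional moment restriction of JT. It allows endogenous regressors, and $U(x;\theta)=x-\theta$ gives mean independence. Under an alternative, $\theta_o$ denotes a value around which the estimator $\wh\theta_n$ concentrates. Put $U_t=U(X_t;\theta_o)$, $G_t(\theta)=-\partial U(X_t;\theta)/\partial\theta$ and $G_t=G_t(\theta_o)$.

Let $K(z,z')=\ip{K_z}{K_{z'}}$, where $z\mapsto K_z$ is a measurable map into a separable Hilbert space $\cH_K$. The kernel is \emph{omnibus} if $\E[a(Z)K_Z]=0$ implies $a(Z)=0$ a.s. The Gaussian kernel is an example. Define
\[
\ICM=\Big\|\frac1n\sum\E_{t-1}[U_tK_{Z_t}]\Big\|^2 .
\]
For $iid$ data with centered $U_t$, this is the usual metric $\E[U_1U_2K(Z_1,Z_2)]$. The negative Euclidean kernel then gives the same metric as the positive semi-definite kernel $1+\|z\|+\|z'\|-\|z-z'\|$.

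Following JT, we let the user supply an assistant. Here it is any function $h_t$ determined by $\F_{t-1}$, and $h_t=0$ is allowed. Let $\cH=\R\oplus\cH_K$, $e=(1,0)\in\cH$, and
\[
V_t=(h_t(Z_t),K_{Z_t}),\qquad \psi_t=U_tV_t,\qquad J_t=V_tG_t^\top,\qquad \mu_t=\E_{t-1}\psi_t .
\]
Thus $J_t$ maps $\R^k$ into $\cH$, $\ip e{\psi_t}=h_t(Z_t)U_t$, and $\mu_t=0$ under $\mathbb H_o$.

\subsection{A rotated ICM process}

Choose $\kappa\in(0,1]$ and $\omega\in[1,\sqrt n]$. Regard $\cH$ as a subspace of $\cH\oplus\R^k$, and define on the larger space
\[
A_t(f,u)=\frac\omega n\,(-J_tu,\ J_t^*f),\qquad R_t=\exp(A_t).
\]
As $A_t$ is skew-adjoint, $R_t$ is orthogonal. With $x_t=\psi_t/\sqrt n$, let
\begin{equation}\label{eq:rec}
y_0=e,\qquad y_t=R_t(y_{t-1}+\kappa x_t),\qquad d_t=\ip{y_{t-1}}{x_t},\qquad \bar y_t=\max_{0\le s\le t}\|y_s\|.
\end{equation}
Without the rotations, $\sum d_t$ would be the CM statistic $n^{-1/2}\sum h_t(Z_t)U_t$ plus the ICM U-statistic $\kappa\sum_{s<t}\ip{x_s}{x_t}$. Hats denote the same quantities evaluated at $\wh\theta_n$.

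To describe what survives the rotations, call a sequence $w=(w_1,\dots,w_n)$ in the unit ball of $\cH$ a \emph{path}. It represents the instruments $\ip{w_t}{V_t}$. Its length, imbalance and cost are
\begin{gather*}
\len(w)=\sum_{t<n}\|w_{t+1}-w_t\|,\qquad \imb(w)=\max_t\Big\|\frac1n\sum_{s\le t}J_s^*w_s\Big\|,\\
\cost(w)=1+\len(w)+\min\{\omega,\ \omega^2\imb(w)\}.
\end{gather*}
The imbalance is small when the instruments are nearly orthogonal to the gradient over every initial segment of the sample.

\begin{lemma}\label{lem:key}
Let $x_t$ and $J_t$ in \eqref{eq:rec} be arbitrary, and put $\bar J=(n^{-1}\sum\|J_t\|^2)^{1/2}$.
\begin{enumerate}[(a)]
\item $2\kappa d_t=\|y_t\|^2-\|y_{t-1}\|^2-\kappa^2\|x_t\|^2$.
\item Let $\wh y_t$ be generated by $\wh x_t$ and $\wh J_t$. Suppose that $\|\wh J_t-J_t\|\le\varpi_t$ and $\|\sqrt n(\wh x_t-x_t)+J_t\delta\|\le\varpi_t\|\delta\|$ for some $\delta\in\R^k$ and all $t$. With $\bar\varpi=(n^{-1}\sum\varpi_t^2)^{1/2}$,
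\[
\max\|\wh y_t-y_t\|\le\omega\bar\varpi\,\bar y_n+\frac{\kappa\sqrt n\|\delta\|}{\omega}\,(2+2\omega\bar\varpi+\bar J^2).
\]
\item Every path $w$ satisfies $\kappa\,|\sum\ip{w_t}{x_t}|\le2(1+\bar J)^2\,\bar y_n\,\cost(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because $R_t$ is orthogonal. For skew-adjoint $A$ and $B$, integration along the orthogonal groups they generate gives $\|\exp A-\exp B\|\le\|A-B\|$ and $\|\exp A-I-A\|\le\|A\|^2/2$. Also, $\sum\|A_t\|\le\omega\bar J$ and $\sum\|A_t\|^2=\omega^2\bar J^2/n\le\bar J^2$.

For (b), put $p=(0,\kappa\sqrt n\,\delta/\omega)$. Then $\kappa\wh x_t=\kappa x_t+A_tp+r_t$ with $\|r_t\|\le\omega\varpi_t\|p\|/n$. The vectors $v_t=\wh y_t+p-y_t$ satisfy $v_0=p$ and
\[
v_t=\wh R_t\big\{v_{t-1}+(\wh R_t^{-1}-I+A_t)p+r_t\big\}+(\wh R_t-R_t)(y_{t-1}+\kappa x_t).
\]
Hence $\|v_t\|\le\|v_{t-1}\|+(\omega\varpi_t/n)(\|y_t\|+2\|p\|)+\|A_t\|^2\|p\|/2$. Summing over $t$ proves (b).

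For (c), put $u_t=(\omega/n)\sum_{s\le t}J_s^*w_s$, so that $\|u_t\|\le\omega\,\imb(w)$. Since $(I+A_t)(w_t,u_{t-1})=(w_t-\omega J_tu_{t-1}/n,\,u_t)$, we have
\begin{equation}\label{eq:rho}
R_t(w_t,u_{t-1})=(w_t,u_t)+\varrho_t,\qquad
\sum\|\varrho_t\|\le\bar J\omega^2\imb(w)+\frac{\omega^2\bar J^2}{2n}\{1+\omega\,\imb(w)\}.
\end{equation}
Orthogonality gives $\kappa\ip{w_t}{x_t}=\ip{y_t}{(w_t,u_t)+\varrho_t}-\ip{y_{t-1}}{(w_t,u_{t-1})}$. The sum over $t$ telescopes, and its absolute value is at most $\bar y_n\{2+\omega\,\imb(w)+\len(w)+\sum\|\varrho_t\|\}$. The same argument with $u_t=0$ has $\|\varrho_t\|\le\|A_t\|$ and gives the bound $\bar y_n\{2+\len(w)+\omega\bar J\}$. The smaller of the two bounds yields (c).
\end{proof}

By (b), the usual estimation effect $\sqrt n\|\delta\|$ is divided by $\omega$, whatever the design. By (c), a violated moment is damped by a factor of order $\omega$ at worst. It is damped only by a constant if its path has bounded length and imbalance $O(\omega^{-2})$.

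\section{Test Statistic and Theoretical Properties}\label{sec:theory}

Sections \ref{sub:dist} and \ref{sub:test} give the limit theory. Section \ref{sub:linear} specializes to linear regression, and Section \ref{sub:power} compares the test with all others that share its pivotality.

\subsection{Asymptotic Distribution}\label{sub:dist}

Define a clock $\ell_t$ and weights $c_t$ by
\[
\ell_t=\sum_{s\le t}d_s^2+\kappa(\bar y_t^2-1),\qquad c_t=g(\ell_t),\qquad g(\ell)=\Big\{1+\frac{2(\ell-1+\kappa)_+}{\kappa}\Big\}^{-3/4}.
\]
The function $g$ is non-increasing, $g(0)=1$, $\int_0^\infty g^2=1$, and its Lipschitz constant is $3/(2\kappa)$. The integral condition keeps the variance within a budget of one. As $g$ never vanishes, part of the budget is always left for evidence that arrives late. With $\zeta\sim\mathcal N(0,1)$ independent of the data, let
\begin{equation}\label{eq:N}
N_n=\sum\wh c_{t-1}\wh d_t+\Big(1-\sum\wh c_{t-1}^{\,2}\wh d_t^{\,2}\Big)_+^{1/2}\zeta .
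\end{equation}
The tuning parameters $\kappa=\kappa_n$ and $\omega=\omega_n$ are non-random.

\begin{assumption}\label{as:mom}
$n^{-1}\sum(\|\psi_t\|^2+\|J_t\|^2)=O_p(1)$ and $\E\max\|\psi_t\|^2=o(n)$.
\end{assumption}

\begin{assumption}\label{as:est}
$U(x;\cdot)$ is continuously differentiable on a convex set containing $\theta_o$ and $\wh\theta_n$. Let $\varpi_t$ be the supremum of $\|V_t\|\,\|G_t(\theta)-G_t\|$ over the segment joining these two points. Then
\[
\Delta_n:=\frac{\sqrt n\,\|\wh\theta_n-\theta_o\|}{\omega}+\omega\bar\varpi+\frac\omega{\sqrt n}=o_p(\kappa).
\]
\end{assumption}

Assumption \ref{as:mom} holds if the $\|\psi_t\|^2$ are uniformly integrable and the $\E\|J_t\|^2$ are bounded. It does not require any average to converge. In Assumption \ref{as:est}, $\bar\varpi=0$ in linear models, and $\bar\varpi=O_p(\|\wh\theta_n-\theta_o\|)$ if $V_tG_t(\cdot)^\top$ has Lipschitz constants that are bounded in mean square. In these cases, $\kappa=1$ and $\omega=n^{1/4}$ admit every $o_p(n^{-1/4})$ estimator. For a $\sqrt n$-consistent estimator, it suffices that $\kappa\omega\to\infty$ and $\omega=o(\kappa\sqrt n)$. If such an estimator is only known to give $\bar\varpi=o_p(1)$, the assumption holds when $\omega\to\infty$ and $\kappa\to0$ slowly enough.

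\begin{theorem}\label{thm:clt}
Let Assumptions \ref{as:mom} and \ref{as:est} hold, and let $n^{-1/2}\sum\|\mu_t\|=O_p(1)$. Then
\[
N_n-\frac1{\sqrt n}\sum c_{t-1}\ip{y_{t-1}}{\mu_t}\dto\mathcal N(0,1).
\]
\end{theorem}

\subsection{Test Statistic}\label{sub:test}

The test statistic is $T_n=N_n^2$, and the critical value is $\chi^2_{1,1-\alpha}$. No covariance matrix is estimated or inverted. The operator $\wh R_t$ rotates the plane spanned by $(V_t,0)$ and $(0,\wh G_t)$ through the angle $\omega\|V_t\|\|\wh G_t\|/n$. Each step therefore adds a multiple of $V_t$ to the $\cH$-component of $\wh y_{t-1}$, and $T_n$ takes $O(n^2)$ kernel evaluations, as does the statistic of JT.

The strength of an alternative is measured by
\[
\mathcal D_n=\sup_w\frac{|n^{-1/2}\sum\ip{w_t}{\mu_t}|}{\cost(w)} .
\]
The supremum is over all paths, including those chosen with hindsight.

\begin{theorem}\label{thm:main}
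Let Assumptions \ref{as:mom} and \ref{as:est} hold.
\begin{enumerate}[(i)]
\item Under $\mathbb H_o$, $T_n\dto\chi^2_1$.
\item Let $\kappa\to0$, and let the alternative be local in the sense that
\[
\frac1{\sqrt n}\sum\|\mu_t\|+\sum\frac{\ip e{\mu_t}^2}{\E_{t-1}\ip e{\psi_t}^2}=O_p(1),\qquad\frac1{\sqrt n}\sum\ip e{\mu_t}\pto b\in\R .
\]
Suppose that $n^{-1}\sum\ip e{\psi_t}^2\pto1$, and that some constant path $w$ satisfies $\|w-e\|+\omega^2\imb(w)=o_p(1)$. Then $N_n\dto\mathcal N(b,1)$ and $T_n\dto\chi_1^2(b^2)$. Moreover, the coefficient of $\zeta$ in \eqref{eq:N} is $o_p(1)$.
\item If $\kappa^3\mathcal D_n\pto\infty$, then $T_n\pto\infty$.
\item In particular, $T_n\pto\infty$ whenever $\kappa^6n\,\ICM/\omega^2\pto\infty$.
\end{enumerate}
\end{theorem}

With a $\sqrt n$-consistent estimator, $\omega/\kappa^3$ may diverge as slowly as desired. Part (iv) then gives a nearly parametric rate for every design, and it covers every fixed alternative with $\ICM>0$. The next result gives the comparison with JT under random sampling.

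\begin{corollary}\label{cor:iid}
Let Assumptions \ref{as:mom} and \ref{as:est} hold with $\omega=o(n^{1/4})$. Suppose that the $(X_t,Z_t)$ are identically distributed, each independent of $\F_{t-1}$, that $h_t=\wh h$ is $\F_0$-measurable, and that $\E_0\|J_1\|^2=O_p(1)$. Put $J_K=\E[K_{Z_1}G_1^\top]$ and $\ICM^\perp=\inf_\beta\|\E[(U_1-G_1^\top\beta)K_{Z_1}]\|^2$.
\begin{enumerate}[(a)]
\item If $\kappa^6n\,\ICM^\perp\to\infty$, then $T_n\pto\infty$.
\item Let $\kappa\to0$ and $\E[U_1\mid Z_1]=n^{-1/2}a(Z_1)$. Suppose that $\|\E[a(Z_1)K_{Z_1}]\|$ and $\|(J_K^*J_K)^{-1}\|$ are bounded. If $\E_0[\wh h(Z_1)G_1]\pto0$, $\E_0[\wh h(Z_1)a(Z_1)]\pto b$, and both $n^{-1}\sum\wh h(Z_t)^2U_t^2$ and its mean given $\F_0$ tend to one in probability, then $T_n\dto\chi^2_1(b^2)$.
\end{enumerate}
\end{corollary}

\begin{remark}\rm
Consider the setting of JT, with an influence function of the usual form $q(Z)U$, where $\E[q(Z)G^\top]=I$. Their centering of $\theta_o$ means that $\E[q(Z)a(Z)]=0$. For their assistant $h$, let $m(z)=\E[K(z,Z)\{h(Z)-\E h(Z)\}]$, $h^\circ=m-\E[m(Z)G]^\top q$, and $\sigma^2=\E[h^\circ(Z)^2U^2]$. Then $\E[h^\circ(Z)G]=0$. If $o(n)$ initial observations are placed in $\F_0$ and used to estimate $h^\circ/\sigma$ consistently, (b) gives
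\[
b^2=(\E[m(Z)a(Z)])^2/\sigma^2 .
\]
This is exactly the non-centrality $b_o$ in part (ii) of their theorem.

Next, a non-zero $a$ with $\E[q(Z)a(Z)]=0$ cannot equal $\E[G\mid Z]^\top\beta$. For an omnibus kernel and a fixed law of $(Z,\E[G\mid Z])$, the alternative $\E[U\mid Z]=r_na(Z)$ thus has $\ICM^\perp$ of order $r_n^2$. By (a), the power tends to one once $\kappa^3\sqrt n\,r_n\to\infty$. With $\kappa=1/\log n$, for example, the test matches part (ii) of their theorem and has limiting power one under the alternatives of part (iii). With $\kappa$ fixed, the rate is exactly $n^{-1/2}$.
\end{remark}

\begin{remark}\rm
The proofs of Theorems \ref{thm:clt} and \ref{thm:main} use only the moment $\psi_t(\theta)\in\cH$ and its derivative. They therefore also apply when $\psi_t$ stacks several equations, or sums the moments of a cluster with arbitrary internal dependence.
\end{remark}

\begin{remark}\rm
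The assumptions allow $U_t=0$ for all $t$, so no statistic can satisfy (i) without randomization. A non-randomized test rejects when $\sum\wh c_{t-1}\wh d_t>z_{1-\alpha/2}$. Since $\zeta>0$ with probability $1/2$, Theorem \ref{thm:clt} bounds its asymptotic size by $\alpha$. The proof of Theorem \ref{thm:main} shows that it is consistent under (iii) and (iv).
\end{remark}

\subsection{Linear regression with unrestricted regressors}\label{sub:linear}

Assumptions \ref{as:mom} and \ref{as:est} presuppose that the parameter has been suitably scaled. In linear regression, the scaling can be left to the data. Let
\[
Y_t=G_t^\top\theta_o+a_t+\varepsilon_t,\qquad\Sigma_t=I+\sum_{s\le t}G_sG_s^\top,\qquad\wh\theta_n=\Sigma_n^{-1}\sum G_tY_t .
\]
Divide time into epochs by the doubling rule of Abbasi-Yadkori et al.\ (2011): $s_0=0$, and $s_{j+1}$ is the first $t$ with $\det\Sigma_t>2\det\Sigma_{s_j}$. Choose $L_n\ge1$. For $s_j\le t<s_{j+1}$, let $\widetilde G_t\in(\R^k)^{n+1}$ have block $j$ equal to $\sqrt{n/L_n}\,\Sigma_{s_j}^{-1/2}G_t$ and all other blocks zero. Compute $T_n$ from the residuals $\wh U_t=Y_t-G_t^\top\wh\theta_n$ and the operators $\wh J_t=J_t=V_t\widetilde G_t^\top$.

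\begin{theorem}\label{thm:linear}
Let $(G_t,Z_t,a_t)$ be $\F_{t-1}$-measurable and $\E_{t-1}\varepsilon_t=0$. Suppose that $\|V_t\|$ and $\E_{t-1}\varepsilon_t^2$ are bounded by a constant, the $\varepsilon_t^2$ are uniformly integrable, $n^{-1}\sum a_t^2=O_p(1)$, and
\[
\log\det\Sigma_n+\|\theta_o\|^2=O_p(L_n),\qquad L_n^{3/2}/\omega+\omega/\sqrt n=o(\kappa).
\]
\begin{enumerate}[(i)]
\item If $a_t=0$ for all $t$, then $T_n\dto\chi_1^2$.
\item If $\kappa^3\omega^{-1}\inf_\beta\|n^{-1/2}\sum(a_t-G_t^\top\beta)K_{Z_t}\|\pto\infty$, then $T_n\pto\infty$.
\item Let the kernel be fixed, and let $(G_t,Z_t)$ be $iid$ with a fixed law and $\E[G_1G_1^\top]$ finite and non-singular. Let $L_n\ge\log^2n$ and $\omega\le n^{1/4}$. If $a_t=r_na(Z_t)$, where $\E a(Z_1)^2<\infty$ and $\E[a(Z_1)K_{Z_1}]$ is outside the range of $J_K$, then $T_n\pto\infty$ whenever $\kappa^3\sqrt n\,r_n\to\infty$.
\end{enumerate}
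\end{theorem}

For fixed $k$ and bounded $\theta_o$, the single choice $L_n=\log^2n$, $\omega=\log^4n$, $\kappa=1$ covers all regressors of polynomial growth. These include stationary, integrated and trending series, and the output of any adaptive assignment rule with bounded treatments. Parts (i) and (ii) need no lower bound on the eigenvalues of the design. Larger choices of $L_n$ and $\omega$ allow $k\log n=o(n^{1/3})$.

\subsection{Power Comparison with other pivotal tests}\label{sub:power}

We now show that the role of balance in Theorem \ref{thm:main} is a feature of the testing problem. Fix $m\ge1$ and put $n_j=\lfloor jn/m\rfloor$. Let the $Z_t$ be independent, with law $P_j$ in regime $j$, that is, for $n_{j-1}<t\le n_j$. Let $G(\cdot)$ be bounded, with $\sum_j\E_{P_j}[GG^\top]$ non-singular. Let the $\varepsilon_t$ be $iid$ standard normal and independent of the $Z_t$. Consider the null sequences
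\begin{equation}\label{eq:null}
Y_t=n^{-1/2}G(Z_t)^\top\beta+\sigma_t\varepsilon_t .
\end{equation}
Here $\beta\in\R^k$, $\varsigma\ge1$ and $j\le m$ are fixed, and $\sigma_t=1$ for $t\le n_j$. All later $\sigma_t$ equal $\varsigma$ on an event determined by the first $n_j$ observations, and equal one otherwise. The event may change with $n$.

Call a sequence of possibly randomized tests \emph{similar} if its rejection probability tends to $\alpha$ along every sequence \eqref{eq:null}. With least squares and bounded $V_t$, these sequences satisfy our assumptions whenever $\kappa\omega\to\infty$ and $\omega=o(\kappa\sqrt n)$. Any test with the pivotality of Theorem \ref{thm:main}(i) is thus similar. For a bounded function $a$, consider
\begin{equation}\label{eq:alt}
Y_t=r_na(Z_t)+\varepsilon_t,\qquad\text{and put}\qquad\lambda=\frac1m\sum_{j=1}^m\min_\beta\E_{P_j}(a-G^\top\beta)^2 .
\end{equation}

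\begin{theorem}\label{thm:envelope}
In (ii) and (iii) below, use least squares, a fixed bounded omnibus kernel, and tuning parameters with $\kappa\omega\to\infty$ and $\omega=o(n^{1/4})$.
\begin{enumerate}[(i)]
\item If $r_n=n^{-1/2}$, the power of every similar test is at most $\Phi(\sqrt\lambda-z_{1-\alpha})+o(1)$. If $\lambda=0$, then for every similar test there is a sequence $r_n\to0$ with $\sqrt n\,r_n\to\infty$ along which the power tends to $\alpha$.
\item If $\lambda>0$, $r_n=n^{-1/2}$ and $\kappa\to0$, there is an assistant for which the test $\{N_n>z_{1-\alpha}\}$ attains the bound in (i), and $T_n\dto\chi_1^2(\lambda)$.
\item With $\kappa=1$ and $h_t=0$, $T_n\pto\infty$ for every $a$ with $\lambda>0$ and every bounded $r_n$ with $\sqrt n\,r_n\to\infty$.
\end{enumerate}
\end{theorem}

A similar test can therefore detect $a$ at rate $n^{-1/2}$ if and only if the model is misspecified within some regime, and a single test detects all such $a$. For an example with $\lambda=0$, let $P_1$ and $P_2$ be uniform on $[0,1]$ and $[1,2]$, $G(z)=(1,z)^\top$ and $a(z)=|z-1|$. The linear model is false, and $\ICM$ is at least a positive multiple of $r_n^2$ at every parameter value. Hence no statistic that satisfies Theorem \ref{thm:main}(i) can be consistent under the sole condition $n\,\ICM\to\infty$.

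\section{Conclusion}\label{sec:concl}

An omnibus ICM test can have $\chi^2$ critical values without any stability of the design or of the conditional variance. Under random sampling, this robustness is compatible with the Pitman power of JT and with a faster rate in the remaining directions. In changing designs, misspecification that imitates a break in the parameter cannot be detected at exactly the parametric rate by any test that is pivotal in this sense.

Several limitations remain. The residual must be differentiable in the parameter, and serial correlation of the moments under the null is not covered. Exact directional power is proved for $\kappa\to0$ and the exact rate $n^{-1/2}$ for fixed $\kappa$; we do not claim both for one tuning. The results are asymptotic and no simulations are reported, so the choice of $\kappa$ and $\omega$ in moderate samples is left open.

\section*{References}
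{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
\item Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{NeurIPS}.
\item Az\'ema, J., and Yor, M. (1979). Une solution simple au probl\`eme de Skorokhod. \emph{S\'eminaire de Probabilit\'es XIII}.
\item Bierens, H. J. (1982). Consistent model specification tests. \emph{J. Econometrics}, 20.
\item Bierens, H. J., and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. \emph{Econometrica}, 65.
\item Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10.
\item Boswijk, H. P., Cavaliere, G., Georgiev, I., and Rahbek, A. (2021). Bootstrapping non-stationary stochastic volatility. \emph{J. Econometrics}, 224.
\item Chatterjee, A., and Ramdas, A. (2025). A martingale kernel two-sample test. arXiv:2510.11853.
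\item de Jong, R. M. (1996). The Bierens test under data dependence. \emph{J. Econometrics}, 72.
\item Delgado, M. A., and Raiola, A. (2026). Regression model checks using data-dependent partitions. arXiv:2611.36087.
\item Deshpande, Y., Mackey, L., Syrgkanis, V., and Taddy, M. (2018). Accurate inference for adaptive linear models. \emph{ICML}.
\item Escanciano, J. C. (2024). A Gaussian process approach to model checks. \emph{Ann. Statist.}, 52.
\item Escanciano, J. C. (2026). Locally robust kernel specification tests for conditional moment restrictions. arXiv:2607.24382.
\item Gao, J., King, M., Lu, Z., and Tj{\o}stheim, D. (2009). Specification testing in nonlinear and nonstationary time series autoregression. \emph{Ann. Statist.}, 37.
\item Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118.
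\item H\"ardle, W., and Mammen, E. (1993). Comparing nonparametric versus parametric regression fits. \emph{Ann. Statist.}, 21.
\item Jiang, F., and Tsyawo, E. S. (2022). A consistent ICM-based $\chi^2$ specification test. arXiv:2208.13370, revised version.
\item Kim, I., and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli}, 30.
\item Koul, H. L., and Stute, W. (1999). Nonparametric model checks for time series. \emph{Ann. Statist.}, 27.
\item Lai, T. L., and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. \emph{Ann. Statist.}, 11.
\item Lai, T. L., and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10.
\item Li, Y., and Song, X. (2025). A powerful chi-square specification test with support vectors. arXiv:2505.04414.
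\item Mahdavi, M., Jin, R., and Yang, T. (2012). Trading regret for efficiency: Online convex optimization with long term constraints. \emph{JMLR}, 13.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, 2.
\item M\"uller, H.-H., and Sch\"afer, H. (2001). Adaptive group sequential designs for clinical trials. \emph{Biometrics}, 57.
\item Newey, W. K. (1985). Maximum likelihood specification testing and conditional moment tests. \emph{Econometrica}, 53.
\item Phillips, P. C. B., and Magdalinos, T. (2009). Econometric inference in the vicinity of unity. Working paper, Singapore Management University.
\item Stute, W. (1997). Nonparametric model checks for regression. \emph{Ann. Statist.}, 25.
\item Wang, Q., and Phillips, P. C. B. (2012). A specification test for nonlinear nonstationary models. \emph{Ann. Statist.}, 40.
\item Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. \emph{J. Econometrics}, 75.
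\end{list}}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

Section \ref{sec:lemmata} gives two supporting lemmata, and Section \ref{sec:proofs} proves the results of Section \ref{sec:theory}. Throughout, $m_t=\E_{t-1}x_t=\mu_t/\sqrt n$. We use the following case of McLeish (1974, Theorem 2.3): if a martingale difference array satisfies $\E\max_i\xi_{ni}^2\to0$ and $\sum_i\xi_{ni}^2\pto1$, then $\sum_i\xi_{ni}\dto\mathcal N(0,1)$. We also use Abel's inequality: if $c_t\in[0,1]$ is non-increasing, then $|\sum c_{t-1}b_t|\le\max_t|\sum_{s\le t}b_s|$.

\section{Supporting Lemmata}\label{sec:lemmata}

\begin{lemma}\label{lem:mart}
Let Assumption \ref{as:mom} hold.
\begin{enumerate}[(a)]
\item $\E\max\|m_t\|^2\to0$.
\item Let $B_t$ be predictable linear maps from $\cH$ into a Hilbert space, with $\max\|B_t\|=O_p(1)$. Then $M_t=\sum_{s\le t}B_s(x_s-m_s)$ satisfies $\max\|M_t\|=O_p(1)$.
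\item Let $M$ in (b) be real-valued. For any random non-increasing sequences $c_t,\wh c_t\in[0,1]$ with $\max_{0\le t\le n}|\wh c_t-c_t|=o_p(1)$, we have $\sum(\wh c_{t-1}-c_{t-1})(M_t-M_{t-1})=o_p(1)$.
\item If $\eta_t\in[0,\|x_t\|^2]$ is adapted and $\sum\eta_t=o_p(1)$, then $\sum\E_{t-1}\eta_t=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|m_t\|\le\E_{t-1}\max_s\|x_s\|$. Doob's inequality bounds the expectation by $4\E\max\|x_t\|^2$.

(b) Multiply the $s$th increment by the predictable indicator of $\{\|B_s\|\le C,\ \sum_{r<s}\|x_r\|^2\le C\}$. For large $C$, this changes $M$ with arbitrarily small probability. The modified martingale has $\E\|M_n\|^2\le C^2(C+\E\max\|x_t\|^2)$, and Doob's inequality applies.

(c) Work with the modified martingale and fix $\epsilon>0$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t>\tau_i$ with $|M_t-M_{\tau_i}|>\epsilon$. By orthogonality of increments, the number of $i\ge1$ with $\tau_i\le n$ has mean at most $\epsilon^{-2}\E M_n^2$. Put $M_t^\epsilon=M_{\tau_i}$ for $\tau_i\le t<\tau_{i+1}$. Then $M^\epsilon$ has total variation $O_p(1)$, so it contributes $o_p(1)$ to the sum. Since $|M-M^\epsilon|\le\epsilon$, Abel's inequality, applied to $\wh c$ and to $c$, bounds the rest by $2\epsilon$.

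(d) Stop when the partial sums of $\eta_t$ first exceed $\epsilon$, which happens with probability $o(1)$. The sum of the $\E_{t-1}\eta_t$ up to that time has mean at most $\epsilon+\E\max\|x_t\|^2$. Apply Markov's inequality and let $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $x_t$ and $J_t$ in \eqref{eq:rec} be arbitrary, and put $S=\sum\|x_t\|^2$. If $\kappa(\bar y_n^2-1)\ge2+16S^2$, then
\[
\sum c_{t-1}d_t\ge\frac{(\bar y_n^2-1)^{1/4}}{640(1+S)}-\frac{1+S}{2\kappa}.
\]
Consequently, $\sum c_{t-1}d_t\pto+\infty$ if $S=O_p(1)$ and $\kappa^2\bar y_n\pto\infty$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:key}(a) and summation by parts give
\begin{equation}\label{eq:parts}
2\kappa\sum c_{t-1}d_t\ge\sum(c_{t-1}-c_t)\|y_t\|^2-1-S.
\end{equation}
Put $\Lambda=\ell_n\ge\kappa(\bar y_n^2-1)$ and $\eta=\Lambda/\{16(1+S)\}$. Call $t$ \emph{low} if $\|y_t\|^2\le\eta$. For low $t$, we have $\|y_{t-1}\|\le\sqrt\eta+\|x_t\|$, and so $d_t^2\le2(\eta+S)\|x_t\|^2$. The increments of $\bar y_t^2$ at low times add up to at most $\eta$. The total advance of the clock at low times is therefore at most
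\[
2(\eta+S)S+\eta\le\Lambda/8+2S^2\le\Lambda/4 .
\]
The intervals $(\ell_{t-1},\ell_t]$ of the other times thus cover a subset of $[\Lambda/2,\Lambda]$ of length at least $\Lambda/4$. As $\Lambda\ge2$, on $[\Lambda/2,\Lambda]$ we have
\[
-g'\ge\frac3{2\kappa}\Big(\frac{3\Lambda}\kappa\Big)^{-7/4}\ge\frac15\kappa^{3/4}\Lambda^{-7/4}.
\]
Hence the sum on the right of \eqref{eq:parts} is at least
\[
\eta\cdot\frac\Lambda4\cdot\frac15\kappa^{3/4}\Lambda^{-7/4}=\frac{\kappa^{3/4}\Lambda^{1/4}}{320(1+S)}\ge\frac{\kappa(\bar y_n^2-1)^{1/4}}{320(1+S)} .
\]
This proves the inequality. Under the conditions of the last claim, its hypothesis holds with probability tending to one, and $\kappa$ times its right side diverges.
\end{proof}

\section{Proofs of results in the main text}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:clt}}

\emph{Step 1: tightness.} The operators $B_s=(R_{s-1}\cdots R_1)^{-1}$ are predictable and orthogonal, and
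\begin{equation}\label{eq:unroll}
y_t=R_t\cdots R_1\Big(e+\kappa\sum_{s\le t}B_sx_s\Big),\qquad\max_t\Big\|\sum_{s\le t}B_sx_s\Big\|=O_p(1).
\end{equation}
The bound follows from Lemma \ref{lem:mart}(b) and $\sum\|m_t\|=O_p(1)$. Thus $\bar y_n=O_p(1)$, $\sum d_t^2=O_p(1)$ and $\max|d_t|=o_p(1)$.

\emph{Step 2: the estimation effect.} By the fundamental theorem of calculus, Lemma \ref{lem:key}(b) applies with $\delta=\wh\theta_n-\theta_o$. Note that $\|\delta\|\le\Delta_n$. Under Assumptions \ref{as:mom} and \ref{as:est} alone, it follows that
\begin{equation}\label{eq:close}
\max\|\wh y_t-y_t\|=O_p(\Delta_n)\,\bar y_n,\qquad\Big(\sum\|\wh x_t-x_t\|^2\Big)^{1/2}\le(\bar J+\bar\varpi)\|\delta\|=O_p(\Delta_n).
\end{equation}
By Step 1, both $\{\sum(\wh d_t-d_t)^2\}^{1/2}$ and $\max|\wh\ell_t-\ell_t|$ are then $O_p(\Delta_n)$. The Lipschitz bound on $g$ gives $\max|\wh c_t-c_t|=O_p(\Delta_n/\kappa)=o_p(1)$. With $Q=\sum c_{t-1}^2d_t^2$, we obtain $\sum\wh c_{t-1}^{\,2}\wh d_t^{\,2}=Q+o_p(1)$.

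Lemma \ref{lem:key}(a) gives, uniformly in $t$,
\[
\sum_{s\le t}(\wh d_s-d_s)=\frac{\|\wh y_t\|^2-\|y_t\|^2}{2\kappa}-\frac\kappa2\sum_{s\le t}(\|\wh x_s\|^2-\|x_s\|^2)=O_p(\Delta_n/\kappa).
\]
By Abel's inequality, $\sum\wh c_{t-1}(\wh d_t-d_t)=o_p(1)$. Next, write $d_t=\ip{y_{t-1}}{x_t-m_t}+\ip{y_{t-1}}{m_t}$. Apply Lemma \ref{lem:mart}(c) to the first part and $\sum\|m_t\|=O_p(1)$ to the second. This gives $\sum(\wh c_{t-1}-c_{t-1})d_t=o_p(1)$. Therefore, with $\xi_t=c_{t-1}\ip{y_{t-1}}{x_t-m_t}$,
\[
N_n-\sum c_{t-1}\ip{y_{t-1}}{m_t}=\sum\xi_t+(1-Q)_+^{1/2}\zeta+o_p(1).
\]

\emph{Step 3: the limit.} Since $d_t^2\le\ell_t-\ell_{t-1}$ and $g$ is non-increasing,
\[
Q=\sum c_t^2d_t^2+\sum(c_{t-1}^2-c_t^2)d_t^2\le\int_0^\infty g^2+\max d_t^2=1+o_p(1).
\]
By Lemma \ref{lem:mart}(a), $\sum\|m_t\|^2\le\max\|m_t\|\sum\|m_t\|=o_p(1)$. Hence $\sum\xi_t^2=Q+o_p(1)$.

Choose $C_n\to\infty$ with $C_n^2\,\E\max\|x_t\|^2\to0$, and multiply $\xi_t$ by the indicator of $\{\|y_{t-1}\|\le C_n\}$. With probability tending to one nothing changes, and now $\E\max\xi_t^2\to0$. Represent $\zeta$ as $n^{-1/2}\sum_{i\le n}\zeta_i$, with $\zeta_i$ independent standard normal. Append the martingale differences $\xi_{n+i}=(1-Q)_+^{1/2}\zeta_i/\sqrt n$, $i\le n$. The extended array has $\E\max_i\xi_i^2\to0$, and its sum of squares is $Q+(1-Q)_++o_p(1)\pto1$. McLeish's theorem completes the proof. \qed

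\subsection{Proof of Theorem \ref{thm:main}}

(i) This is Theorem \ref{thm:clt} with $\mu_t=0$.

(ii) Apply \eqref{eq:rho} to the constant path $w$. It gives
\[
y_t-(w,u_t)=R_t\{y_{t-1}-(w,u_{t-1})+\kappa x_t\}+\varrho_t .
\]
Iterating and using \eqref{eq:unroll},
\[
\max\|y_t-e\|\le2\|w-e\|+\omega\,\imb(w)+O_p(\kappa)+\sum\|\varrho_t\|=o_p(1).
\]
Hence $\sum(d_t-\ip e{x_t})^2=o_p(1)$, and $\ell_t=\sum_{s\le t}\ip e{x_s}^2+o_p(1)$ uniformly in $t$. The centering in Theorem \ref{thm:clt} equals $\sum c_{t-1}\ip e{m_t}+o_p(1)$.

Let $I_t$ be the predictable indicator of $\{\ell_{t-1}>1-\kappa\}$. It is non-decreasing in $t$, and $c_{t-1}=1$ when $I_t=0$. As $\sum\ip e{x_t}^2\pto1$, we have $\sum I_t\ip e{x_t}^2\le\kappa+o_p(1)$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:mart}(d),
\[
\Big(\sum I_t|\ip e{m_t}|\Big)^2\le\sum I_t\,\E_{t-1}\ip e{x_t}^2\ \cdot\ \sum\frac{\ip e{\mu_t}^2}{\E_{t-1}\ip e{\psi_t}^2}=o_p(1).
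\]
The centering therefore tends to $b$ in probability. The same estimates give $Q\pto1$, so the coefficient of $\zeta$ vanishes.

(iii) Summation by parts shows that $|\sum\ip{w_t}{x_t-m_t}|$ is at most $1+\len(w)$ times $\max_t\|\sum_{s\le t}(x_s-m_s)\|$. This maximum is $O_p(1)$ by Lemma \ref{lem:mart}(b). Lemma \ref{lem:key}(c) then yields
\[
2(1+\bar J)^2\,\bar y_n\ge\kappa\{\mathcal D_n-O_p(1)\},
\]
so that $\kappa^2\bar y_n\pto\infty$. By \eqref{eq:close}, $\kappa^2\max\|\wh y_t\|\pto\infty$ and $\sum\|\wh x_t\|^2=O_p(1)$. Lemma \ref{lem:power}, applied to the hatted recursion, gives $\sum\wh c_{t-1}\wh d_t\pto+\infty$. The other term in \eqref{eq:N} is bounded by $|\zeta|$.

(iv) Take the constant unit path in the direction of $(0,\sum\E_{t-1}[U_tK_{Z_t}])$. Its cost is at most $1+\omega$, so $\mathcal D_n\ge\sqrt{n\,\ICM}/(1+\omega)$. \qed

\subsection{Proof of Corollary \ref{cor:iid}}

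Let $w$ be an $\F_0$-measurable unit vector with $\E_0[J_1^*w]=0$. Doob's inequality, conditionally on $\F_0$, gives $\imb(w)=O_p(n^{-1/2})$. Thus $\omega^2\imb(w)=o_p(1)$.

For (a), take $w=(0,f)$, where $f$ is the normalized component of $\E[U_1K_{Z_1}]$ orthogonal to the range of $J_K$. Then $\ip w{\mu_t}=(\ICM^\perp)^{1/2}$ and $\cost(w)=1+o_p(1)$. Theorem \ref{thm:main}(iii) applies.

For (b), take the unit vector proportional to $\big(1,\,-J_K(J_K^*J_K)^{-1}\E_0[\wh h(Z_1)G_1]\big)$. It satisfies $\E_0[J_1^*w]=0$ and $\|w-e\|=o_p(1)$. Since $\mu_t=n^{-1/2}\E_0[a(Z_1)V_1]$, the other conditions of Theorem \ref{thm:main}(ii) follow from the hypotheses. \qed

\subsection{Proof of Theorem \ref{thm:linear}}

For $t$ in epoch $j$, $\Sigma_t\succeq\Sigma_{s_j}$ and $\det\Sigma_t\le2\det\Sigma_{s_j}$. Hence $\Sigma_t\preceq2\Sigma_{s_j}$. Moreover,
\[
G_t^\top\Sigma_t^{-1}G_t=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\det\Sigma_t-\log\det\Sigma_{t-1}.
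\]
It follows that $n^{-1}\sum\|\widetilde G_t\|^2\le2L_n^{-1}\log\det\Sigma_n$, and so $\bar J=O_p(1)$. There are at most $1+\log_2\det\Sigma_n=O_p(L_n)$ epochs.

(i) Assumption \ref{as:mom} holds by the bound on $\bar J$ and uniform integrability. We bound the estimation error by the argument of Lai and Wei (1982). Put $b_t=\sum_{s\le t}G_s\varepsilon_s$ and $q_t=b_t^\top\Sigma_t^{-1}b_t$. As $\Sigma_t$ is predictable and non-decreasing, $\E_{t-1}q_t\le q_{t-1}+C\,G_t^\top\Sigma_t^{-1}G_t$. The last $t\le n$ with $\log\det\Sigma_t\le C'L_n$ is a stopping time $\tau$, and $\E q_\tau\le CC'L_n$. For large $C'$, $\tau=n$ with probability close to one. Thus $q_n=O_p(L_n)$, and
\[
\|\Sigma_n^{1/2}(\wh\theta_n-\theta_o)\|^2\le2q_n+2\|\theta_o\|^2=O_p(L_n).
\]
Let $\delta$ have block $\sqrt{L_n/n}\,\Sigma_{s_j}^{1/2}(\wh\theta_n-\theta_o)$ for each epoch $j$, and zeros elsewhere. Then $\wh U_t=\varepsilon_t-\widetilde G_t^\top\delta$ and $n\|\delta\|^2=O_p(L_n^3)$. The hypotheses of Lemma \ref{lem:key}(b) hold with $\varpi_t=0$, and $\sqrt n\|\delta\|/\omega+\omega/\sqrt n=o_p(\kappa)$. The proof of Theorem \ref{thm:clt} uses nothing else about the estimator, so it applies.

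(ii) The estimator minimizes $\sum(Y_t-G_t^\top\theta)^2+\|\theta\|^2$. Therefore $\sum\wh U_t^2\le\sum(a_t+\varepsilon_t)^2+\|\theta_o\|^2=O_p(n)$, and $\sum\|\wh x_t\|^2=O_p(1)$. Since $n^{-1/2}\sum\varepsilon_tK_{Z_t}=O_p(1)$, the norm of $\sum\wh x_t$ is at least the infimum in the statement minus $O_p(1)$. Apply Lemma \ref{lem:key}(c) to the hatted recursion, with the constant path in the direction of $\sum\wh x_t$. This gives $\kappa^2\max\|\wh y_t\|\pto\infty$, and Lemma \ref{lem:power} applies.

(iii) Choose a unit vector $f\in\cH_K$, orthogonal to the range of $J_K$, with $\gamma=\ip f{\E[a(Z_1)K_{Z_1}]}>0$. Write $f_t=\ip f{K_{Z_t}}$ and $w=(0,f)$. The vectors $f_tG_t$ are $iid$, centered and square integrable. By the strong law and the law of the iterated logarithm, there is an almost surely finite $C$ such that, for $n\ge16$ and $1\le t\le n$,
\[
\lambda_{\min}(\Sigma_t)\ge t/C,\qquad\Big\|\sum_{s\le t}f_sG_s\Big\|^2\le Ct\log\log n .
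\]
For $t$ in epoch $j$, this gives $\lambda_{\min}(\Sigma_{s_j})\ge t/(2C)$. Each block of $n^{-1}\sum_{s\le t}f_s\widetilde G_s$ thus has squared norm at most $8C^2\log\log n/(nL_n)$. There are $O_p(\log n)$ epochs, so $\imb(w)=o_p(n^{-1/2})$ and $\cost(w)=1+o_p(1)$.

The bound $\sum\wh U_t^2=O_p(n)$ and the non-singularity of $\E[G_1G_1^\top]$ give $\wh\theta_n-\theta_o=O_p(1)$. Hence $\sum\ip w{\wh x_t}=\sqrt n\,r_n\{\gamma+o_p(1)\}+O_p(1)$. Lemmata \ref{lem:key}(c) and \ref{lem:power} complete the proof as in (ii). \qed

\subsection{Proof of Theorem \ref{thm:envelope}}

Let $\beta_j$ attain the $j$th minimum in \eqref{eq:alt}.

(i) Fix a similar test and $j<m$. Let $\pi_j^\varsigma(\beta)$ be its rejection probability given the first $n_j$ observations, when the later ones have coefficient $\beta/\sqrt n$ and error standard deviation $\varsigma$. This is a function of the first $n_j$ observations.

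In \eqref{eq:null}, take first the event $\{\pi_j^\varsigma(\beta)>\pi_j^1(\beta)\}$ and then its complement. The two rejection probabilities are the expectations of the maximum and of the minimum of $\pi_j^\varsigma(\beta)$ and $\pi_j^1(\beta)$. Both tend to $\alpha$. Therefore
\begin{equation}\label{eq:switch}
\pi_j^\varsigma(\beta)-\pi_j^1(\beta)\pto0
\end{equation}
when the first $n_j$ observations have coefficient $\beta/\sqrt n$ and unit variance.

Consider all laws of these observations with unit variance and coefficients of order $n^{-1/2}$ that are constant within regimes. They are mutually contiguous, because their likelihood ratios have bounded second moments. So \eqref{eq:switch} holds under each of them. Pinsker's inequality gives $|\pi_j^\varsigma(\beta)-\pi_j^\varsigma(\beta')|\le C\|\beta-\beta'\|/\varsigma$, with $C$ depending only on the bound on $G$. As $\varsigma$ is arbitrary,
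\begin{equation}\label{eq:flat}
\E|\pi_j^1(\beta)-\pi_j^1(\beta')|\to0\qquad\text{for all }\beta,\beta',
\end{equation}
under each of these laws.

Let $\mathbb Q_j$ be the law of the whole sample with unit variance and coefficient $\beta_{\min(i,j)}/\sqrt n$ in regime $i$. The rejection probabilities under $\mathbb Q_{j+1}$ and $\mathbb Q_j$ differ by $\E_{\mathbb Q_j}[\pi_j^1(\beta_{j+1})-\pi_j^1(\beta_j)]$, which vanishes by \eqref{eq:flat}. Since $\mathbb Q_1$ is a null sequence, the rejection probability under $\mathbb Q_m$ tends to $\alpha$.

Under $\mathbb Q_m$, the log-likelihood ratio of \eqref{eq:alt}, with $r_n=n^{-1/2}$, to $\mathbb Q_m$ converges to $\mathcal N(-\lambda/2,\lambda)$. Under \eqref{eq:alt} it converges to $\mathcal N(\lambda/2,\lambda)$. For $\lambda>0$, the Neyman--Pearson lemma gives the stated bound. For $\lambda=0$ the two laws coincide, so the power tends to $\alpha$. The same then holds with $ca$ in place of $a$, for each constant $c$. A diagonal argument gives the sequence $r_n$.

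(ii) Take $h_t=(a-G^\top\beta_j)/\sqrt\lambda$ in regime $j$, and $\theta_o=0$. Least squares is $O_p(n^{-1/2})$, so both assumptions hold. The vectors $J_t^*e=h_t(Z_t)G(Z_t)$ are independent, bounded and centered. Hence $\omega^2\imb(e)=o_p(1)$. Furthermore,
\[
\frac1n\sum\ip e{\psi_t}^2\pto1,\qquad\frac1{\sqrt n}\sum\ip e{\mu_t}\to\sqrt\lambda,\qquad\frac{\ip e{\mu_t}^2}{\E_{t-1}\ip e{\psi_t}^2}\le\frac{\sup a^2}n,
\]
and $\max\|\mu_t\|=O(n^{-1/2})$. Theorem \ref{thm:main}(ii) gives $N_n\dto\mathcal N(\sqrt\lambda,1)$. The one-sided test is similar by Theorem \ref{thm:clt}.

(iii) Let $\theta_o$ be the population least squares coefficient for the whole sample. Then $\wh\theta_n-\theta_o=O_p(n^{-1/2})$, and both assumptions hold. Pick a regime $j$ that contributes positively to $\lambda$. As the kernel is omnibus, $\E_{P_j}[a(Z)K_Z]$ is outside the range of $\E_{P_j}[K_ZG(Z)^\top]$. Let $f$ be its normalized component orthogonal to that range. Take $w_t=(0,f)$ in regime $j$ and $w_t=0$ elsewhere. Then $\len(w)\le2$, $\imb(w)=O_p(n^{-1/2})$, and $n^{-1/2}\sum\ip{w_t}{\mu_t}$ is of exact order $\sqrt n\,r_n$. Theorem \ref{thm:main}(iii) applies. \qed

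\end{document}
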